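# Optimal Watermarks for Open-Source Models under an Entropy Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark in the weights of an open-source model can survive only if the attacker is unsure what the original weights were. Christ, Gunn, Malkin and Raykova assume that this uncertainty is exactly Gaussian. They show that erasing a Gaussian watermark from $n$ weights then takes nearly $\sqrt n$ times the Euclidean distortion of embedding it.

We determine the best possible ratio when the attacker also has $k$ nats of arbitrary knowledge, meaning that the density of the weights is at most $e^k$ times that of a wide Gaussian. For unbounded attackers, error $e^{-\lambda}$, and $k+\lambda$ at most a small multiple of $n$, the answer is $\Theta(n/(k+\sqrt{n\lambda}))$. Gaussian noise attains only $\Theta(\sqrt{n/(k+\lambda)})$, which is the optimum among schemes that do not depend on the distribution. Our scheme is built by patching the embedder against successful attacks, a process that we prove must stop. It has polynomial size when the attackers have a fixed polynomial size and are allowed inverse-polynomial success. We also give tight bounds on the number of distinct tokens needed for detection from text, when text quality is measured by the average original bias of those tokens.

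## 1 Introduction

Once the weights of a language model are published, anyone can edit them. A watermark for such a model must therefore make every edit that erases it expensive. Christ, Gunn, Malkin and Raykova [CGMR24] proposed adding a secret Gaussian vector to the $n$ biases of the last layer. In their analysis, erasing this vector requires a change about $\sqrt{n/\log n}$ times as long as the vector itself.

That analysis assumes that the attacker's posterior on the original weights is a spherical Gaussian centered at the released weights. Some limit on the attacker's knowledge is unavoidable, but this one is very specific. Benchmark scores, sample outputs or a compressed earlier release can all make the posterior non-Gaussian. A more familiar kind of cryptographic assumption bounds the *amount* of knowledge and leaves its form arbitrary. We ask how much of the $\sqrt n$ advantage survives such an assumption, and whether Gaussian noise remains the right watermark.

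**Our contributions.** Say that a distribution on weights has *deficiency* at most $k$ if its density is at most $e^k$ times that of a spherical Gaussian. Call a scheme *oblivious* if it serves all such distributions at once, and *aware* if it may be tailored to the distribution.

Suppose that attackers are unbounded, all errors are at most $e^{-\lambda}$, $k+\lambda$ is at most a small multiple of $n$, and the Gaussian is too wide for guessing the weights to be competitive. We prove that the optimal ratio of removal distortion to embedding distortion is as follows (Theorem 2).

| | Optimal ratio | When $\lambda\to\infty$ and $\sqrt{n\lambda}\ll k\ll n$ | Attained by |
|---|---|---|---|
| Oblivious | $\Theta\big(\sqrt{n/(k+\lambda)}\big)$ | $(1+o(1))\sqrt{n/(2k)}$ | the embedder of [CGMR24] |
| Aware | $\Theta\big(n/(k+\sqrt{n\lambda})\big)$ | $(1+o(1))\,n/k$ | our patched embedder |

Thus no oblivious scheme improves on Gaussian noise, while an aware scheme can improve on it quadratically. An aware scheme also tolerates $\sqrt{n\lambda}$ nats of arbitrary knowledge at the cost of only a constant factor. For $k=\sqrt n$ and polylogarithmic $\lambda$, the two ratios are about $n^{1/4}$ and $n^{1/2}$.

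Our construction uses the distribution only through a list of attacks. Each time an attack succeeds with probability more than $\gamma$, we add to the embedder a *patch* that calls this attack once. Below the optimal removal radius, this can happen at most $2k/\gamma$ times, and all the patches together stay within a fixed distortion budget (Theorem 1).

The same scheme can be detected from text. We measure the quality of a text by the average original bias of its distinct tokens, and we let the attacker produce the text in any way. In this model we determine, up to constants, how many distinct tokens each kind of scheme needs (Theorem 3).

There are two computational caveats. Our embedder has polynomial size against attackers of a fixed polynomial size when $1/\gamma$ is polynomial, but we do not claim efficiency against all attackers. The attack that matches $n/k$ is also inefficient, and we leave open whether an efficient one exists. Against oblivious schemes we do give an efficient attack that is optimal up to a constant.

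## 2 Technical Overview

**Where the two ratios come from (Section 6).** Suppose the original weights lie in one of many scattered balls of radius $R$, which together fill an $e^{-k}$ fraction of space. The attacker rounds the released weights to the nearest center. If this is the center of the original ball, its output carries no information about the key, so no sound detector can flag it.

The balls begin to fill space when their radius grows by $kR/n$. The watermark must therefore move the weights this much farther from their center. A step of length $r$ chosen without knowledge of the center is nearly tangent to the ball, and gains only $r^2/(2R)$. A step directly away from the center gains $r$. Setting these gains equal to $kR/n$ gives $R/r=\sqrt{n/(2k)}$ and $R/r=n/k$.

**Our scheme (Section 5).** A general distribution has no centers to move away from, so we let the attacks supply them. An attack that erases a Gaussian watermark cheaply must move in a direction that is unusually well correlated with the key. Before embedding, we rehearse: we add a throwaway key, run the attack, and shift the weights against the attack's move. After one rehearsal for each attack on our list, we add the real key.

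**Proving unremovability (Theorem 1).** Each shift is a one-dimensional monotone map. We choose it so that the patch uses up about one nat of deficiency when the rehearsed attack succeeds, plus about $n/R$ nats per unit of distance moved. Only $k$ nats are available. Hence there can be only $O(k/\gamma)$ successful attacks, and the weights move by only about $kR/n$ in total. Both conclusions follow from one change-of-variables identity (Lemma 7), which needs no regularity of the attacks.

## 3 Related work

The closest work is [CGMR24], from which we take the removal game, the Gaussian key and both detection statistics. Its posterior assumption corresponds to $k=0$ with an infinitely wide Gaussian. Later schemes for open models include GaussMark [BRS25], the mixture scheme of [AV25], and OpenStamp [BRP26]. Shekhar, Samaraweera and Howard [SSH26] bound the evidence that survives bounded changes to the logits. Zhang et al. [ZEF+24] remove watermarks using quality and perturbation oracles, which our attackers do not have. To our knowledge, none of these works determines the optimal removal cost under an entropy assumption.

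Gaussian watermarks with normalized correlation detectors go back to Cox et al. [CKLS97]. Cohen and Lapidoth [CL02] found the watermarking capacity of a Gaussian host. Generic removal by added noise appears in Ergun, Kilian and Kumar [EKK99], and our Proposition 4 is a version of that known argument. The distinction between aware and oblivious schemes parallels one studied for fuzzy extractors [FRS16].

Training an embedder against attacks is an established empirical method; see [WA19]. Our termination proof is a potential argument in the style of boosting [TTV09]. The patch resembles structure removal in projection pursuit [Fri87], and Lemma 7 is an inequality of Jarzynski's type [Jar97]. Our rounding attacks use random codebooks, in the spirit of padded decompositions [GKL03], and the Johnson bound argument. Our efficient attack combines periodic hints like those of [BRST21] with random-direction gradient estimation [NS17].

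## 4 Preliminaries and definitions

Norms are Euclidean, and $B(x,R)$ is the closed ball of radius $R$ around $x$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Algorithms are measurable randomized maps. When counting operations we use real arithmetic, with Gaussian sampling and standard functions at unit cost.

**Definition 1 (Deficiency).** Let $\mathcal G=\mathcal N(0,\sigma^2I_n)$. A distribution $\mathcal C$ on $\mathbb R^n$ has *deficiency at most $k$* if $\mathcal C(E)\le e^k\mathcal G(E)$ for every event $E$.

This is a min-entropy condition relative to $\mathcal G$. Centering at zero just means that weights are measured from a public estimate. If $x\sim\mathcal G$ and any $\ell$ bits about $x$ leak, then an outcome of probability $P$ leaves a posterior of deficiency at most $\ln(1/P)$. This is at most $\ell\ln2+\lambda$ except with probability $e^{-\lambda}$.

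### 4.1 Watermarks

**Definition 2 (Scheme).** A scheme consists of a random key $\mathsf{sk}$, independent of the original weights $x$, an embedder $w\gets\mathsf{Watermark}_{\mathsf{sk}}(x)$, and a detector $\mathsf{Detect}_{\mathsf{sk}}(x,\cdot)$. The detector's coins are part of the key.

- The scheme is *sound* if $\Pr_{\mathsf{sk}}[\mathsf{Detect}_{\mathsf{sk}}(x,z)=\mathsf{true}]\le e^{-\lambda}$ for every fixed $x$ and every fixed candidate $z$.
- It has *distortion $r$ on $\mathcal C$* if $\Pr[\|w-x\|>r]\le e^{-\lambda}$ when $x\sim\mathcal C$.

**Definition 3 (Removal games).** Draw $x\sim\mathcal C$ and a key, and give $w$ to the adversary. The adversary may depend on $\mathcal C$ and on the scheme.

- In the *weight game* with radius $R$, it outputs $z\in\mathbb R^n$. It wins if $\|z-x\|\le R$ and $z$ is not detected.
- In the *text game* with length $m$ and quality $\kappa>0$, it outputs a set $S\subseteq[n]$ of $m$ tokens. It wins if $\sum_{i\in S}x_i\ge\kappa\sigma m$ and $S$ is not detected.

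In the text game, $x_i$ is the original bias of token $i$, and $S$ is the set of distinct tokens in a response. The original model favors tokens with large bias, whereas a set chosen independently of $x\sim\mathcal G$ has average bias near zero. This criterion is a proxy for quality: it ignores word order and meaning.

**Definition 4 (Security).** A scheme is *$r$-secure for $\mathcal C$* in a game if it is sound, it has distortion $r$ on $\mathcal C$, and no adversary wins with probability more than $e^{-\lambda}$.

Except in the statements of Section 6 and their proofs, we assume
$$\lambda\ge\lambda_0,\qquad k+\lambda\le c_0n,\qquad 0<r\le c_0\sigma\sqrt n, \tag{1}$$
where $\lambda_0$ is a large absolute constant and $c_0>0$ is a small one.

## 5 Watermarking scheme

The scheme has a noise level $\varepsilon>0$ and a patching budget $d>0$. Put
$$t=2\sqrt\lambda,\qquad r=d+\varepsilon(\sqrt n+t),\qquad a=\frac{\varepsilon^2}{\sigma^2+\varepsilon^2},\qquad s=\varepsilon\sqrt{1-a}.$$
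By (1), $\varepsilon\le\sigma$, and so $s\ge\varepsilon/\sqrt2$.

We read the output of an adversary on input $w$ as a unit vector $u$, its *direction*. In the weight game, $u=(w-z)/\|w-z\|$, or a fixed unit vector if $z=w$. In the text game, $u=-\mathbf 1_S/\sqrt m$. If $w$ was formed by adding the key $\Delta$, the adversary's *score* is
$$V=\langle u,\Delta-aw\rangle/s .$$

Next, set
$$K=(1+2e^{-\lambda})k+2\lambda,\qquad \beta=K/d,\qquad b=s\beta,\qquad \theta=b+t,\qquad p=1-\Phi(t).$$
Define functions $g$ and $T$ on $\mathbb R$ by
$$g(v)=\frac{1+2\cdot\mathbf 1[v>\theta]}{1+2p},\qquad \Phi(T(v)-b)=\int_{-\infty}^v g(v')\varphi(v'-b)\,dv'. \tag{2}$$
The function $g$ is positive and nondecreasing, with mean one under $\mathcal N(b,1)$. Hence $T$ is an increasing, piecewise smooth bijection of $\mathbb R$, and $T(v)\le v$.

> **Algorithm 1: $\mathsf{Patch}_{\mathcal A}(y)$.**
> 1. Draw a fresh $\Delta'\sim\mathcal N(0,\varepsilon^2I)$ and let $w'=y+\Delta'$.
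> 2. Run $\mathcal A(w')$. Let $u$ be its direction and $V=\langle u,\Delta'-aw'\rangle/s$.
> 3. Return $y+s\,(V-T(V))\,u$.

> **Algorithm 2: the embedder patched with $\mathcal A_1,\dots,\mathcal A_N$.** The key is $\Delta\sim\mathcal N(0,\varepsilon^2I)$.
> 1. Let $y_0=x$, and let $y_j=\mathsf{Patch}_{\mathcal A_j}(y_{j-1})$ for $j=1,\dots,N$.
> 2. Return $w=y_N+\Delta$.

> **Algorithm 3: the detectors.**
> - Flag weights $z$ if $\langle z-x,\Delta\rangle>t\varepsilon\|z-x\|$.
> - Flag a token set $S$ if $\sum_{i\in S}\Delta_i>t\varepsilon\sqrt{|S|}$.

With $N=0$ this is the scheme of [CGMR24], with normalized detection thresholds. We call it the *unpatched scheme*.

Our guarantees apply to games that satisfy one of the following conditions, for a suitable number $\Lambda$:
$$\text{weight game:}\qquad (R+r)\big(\Lambda+3\sqrt n/\sigma\big)<n-3\sqrt{n\lambda}, \tag{W}$$
$$\text{text game:}\qquad \kappa\sqrt m>d/\sigma+\sigma\Lambda. \tag{T}$$

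**Theorem 1 (Patching terminates).** *Let $\mathcal C$ have deficiency at most $k$, and let $\gamma\ge e^{-\lambda}$. Fix a game that satisfies (W) or (T) with $\Lambda=K/d+5\sqrt\lambda/\varepsilon$. Suppose that, for each $j\le N$, the adversary $\mathcal A_j$ wins with probability more than $\gamma$ against the scheme patched with $\mathcal A_1,\dots,\mathcal A_{j-1}$. Then $N\le2k/\gamma$, and the scheme patched with all $N$ adversaries is sound and has distortion $r$ on $\mathcal C$.*

*Consequently, for every class of adversaries there is a list of at most $2k/\gamma$ of its members such that no member wins against the patched scheme with probability more than $\gamma$.*

If each adversary in the class uses at most $Q$ operations, the embedder uses $O(n+(Q+n)k/\gamma)$ operations, with the list as nonuniform advice. Taking the class of all adversaries and $\gamma=e^{-\lambda}$ gives an $r$-secure scheme. The proof is in Appendix A.2.1.

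### 5.1 Detection from the weights

Let $R_{\mathsf{aware}}$ be the supremum of the radii at which every distribution of deficiency at most $k$ has an $r$-secure scheme. Let $R_{\mathsf{obl}}$ be the supremum of the radii at which a single scheme is $r$-secure for all of them.

**Theorem 2.** *Under (1),*
$$R_{\mathsf{aware}}=\Theta\Big(\min\Big\{\frac{nr}{k+\sqrt{n\lambda}},\ \sigma\sqrt n\Big\}\Big),\qquad R_{\mathsf{obl}}=\Theta\Big(\min\Big\{r\sqrt{\frac n{k+\lambda}},\ \sigma\sqrt n\Big\}\Big).$$
*If moreover $\lambda\to\infty$, $\sqrt{n\lambda}=o(k)$, $k=o(n)$ and $nr/k=o(\sigma\sqrt n)$, then*
$$R_{\mathsf{aware}}=(1+o(1))\frac{nr}k,\qquad R_{\mathsf{obl}}=(1+o(1))\,r\sqrt{\frac n{2k}}.$$
*The patched and unpatched schemes, respectively, attain these values.*

The term $\sigma\sqrt n$ is the error of an attacker who ignores the released model and outputs zero.

### 5.2 Detection from text

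Define
$$m_{\mathsf{aware}}=k+\frac{\sigma^2}{r^2}\,(k^2+n\lambda),\qquad m_{\mathsf{obl}}=\frac{\sigma^2}{r^2}\,(nk+n\lambda).$$

**Theorem 3.** *For every $\kappa>0$ there are $c,C>0$ such that the following holds in the text game, assuming (1) and $\lambda\le m\le cn$.*

1. *If $m\ge Cm_{\mathsf{aware}}$, every distribution of deficiency at most $k$ has an $r$-secure patched scheme. If $m\le cm_{\mathsf{aware}}$, some such distribution has no $r$-secure scheme of any kind.*
2. *If $m\ge Cm_{\mathsf{obl}}$, the unpatched scheme is $r$-secure for all such distributions. If $m\le cm_{\mathsf{obl}}$, no single scheme is.*

For example, suppose the watermark changes a typical bias by $\delta\sigma$, so that $r=\delta\sigma\sqrt n$, and suppose $k\le\delta^2n$. An oblivious scheme then needs on the order of $(k+\lambda)/\delta^2$ distinct tokens. The patched scheme needs only on the order of $k+\lambda/\delta^2$.

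Theorems 2 and 3 combine Theorem 1 with the attacks below. They are proved in Appendices A.2.5 and A.2.6.

## 6 Matching attacks

All attacks in this section are for the weight game. They require $n\ge10$ but not (1). Call a scheme *admissible on $\mathcal C$* if it is sound and has distortion $r$ on $\mathcal C$, with both errors relaxed from $e^{-\lambda}$ to $1/20$.

**Proposition 4 (Noise).** *For every $\mathcal C$ and $\lambda>0$, adding Gaussian noise wins against every scheme admissible on $\mathcal C$ with probability at least $\frac34e^{-\lambda/2}$, at radius $3r\sqrt{n/\lambda}$.*

The next result fixes the distribution and the attack before the scheme is designed.

**Theorem 5 (All schemes).** *Let $k>2$ and $0<\eta\le1$. If $\eta<1$, assume $k\le\eta^4n/16$. There are a distribution $\mathcal C$ of deficiency at most $k$ and an adversary that wins against every scheme admissible on $\mathcal C$ with probability at least $\eta^2/4$, at radius*
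$$R=(1+\eta)\frac{nr}{k-2}.$$
*For $\eta=1$ it wins with probability at least $9/10$.*

A smaller radius suffices if the scheme is fixed first.

**Theorem 6 (Oblivious schemes).** *Fix a scheme that is admissible on $\mathcal G$.*

1. *If $k\ge5$, there are a distribution of deficiency at most $k$ and an adversary that wins with probability at least $1/2$ at radius $r\sqrt n/(\sqrt{2k}-3)$. Neither depends on the detector.*
2. *If $k$ exceeds an absolute constant, there are a distribution of deficiency at most $k$ and a nonuniform adversary, using $O(nk)$ operations, that wins with probability at least $1/2$ at radius $O(r\sqrt{n/k})$.*

By part 1, tailoring only the detector to the distribution does not help. The embedder itself has to change. The proofs are in Appendices A.2.2–A.2.4.

## A Appendix

### A.1 Concentration bounds

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^n$. Let $v\ge0$.

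**Fact 1 [BLM13].** If $f$ is $L$-Lipschitz, then $\Pr[f(G)>\mathbb Ef(G)+Lv]\le e^{-v^2/2}$. In particular, $\Pr[\|G\|>\sqrt n+v]\le e^{-v^2/2}$. Also, $1-\Phi(v)\le\frac12e^{-v^2/2}$.

**Fact 2 [LM00].** $\Pr[\|G\|^2<n-2\sqrt{nv}]\le e^{-v}$.

**Fact 3 [Bal97].** If $U$ is uniform on the unit sphere and $u$ is a fixed unit vector, then $\Pr[\langle U,u\rangle>v]\le e^{-nv^2/2}$.

### A.2 Deferred proofs

#### A.2.1 Proof of Theorem 1

We first show that high scores and movement are both paid for by the deficiency.

**Lemma 7.** *Let $\mathcal C$ have deficiency at most $k$. Run Algorithm 2 on $x\sim\mathcal C$ with any list of $N$ adversaries, and let $V_j$ be the score in the $j$th patch. Then*
$$\mathbb E\exp\Big(\sum_{j=1}^N\mathbf 1[V_j>\theta]+\beta\sum_{j=1}^N\|y_j-y_{j-1}\|\Big)\le e^{k+2pN}.$$

*Proof.* Differentiating (2) gives $\varphi(T(v)-b)T'(v)=g(v)\varphi(v-b)$ for $v\ne\theta$. Since $\varphi(v-b)=\varphi(v)e^{bv-b^2/2}$, this says that
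$$\varphi(T(v))\,T'(v)=\varphi(v)\,W(v),\qquad\text{where }W(v)=g(v)\,e^{b(v-T(v))}. \tag{3}$$

Consider a single patch on an input $y\sim\mathcal G$. The vector $\zeta=(\Delta'-aw')/s$ is standard Gaussian. It is uncorrelated with $w'$ and jointly Gaussian with it, so it is independent of $(w',u)$.

Condition on $(w',u)$ and write $\zeta=Vu+\zeta^\perp$. Then $V\sim\mathcal N(0,1)$ is independent of $\zeta^\perp$. The input and output of the patch are
$$y=(1-a)w'-s\zeta^\perp-sVu,\qquad y'=(1-a)w'-s\zeta^\perp-sT(V)u.$$
Condition also on $\zeta^\perp$, and change variables in $V$ using (3). For every measurable $F\ge0$ we obtain
$$\mathbb E_{y\sim\mathcal G}[W(V)F(y')]=\mathbb E_{y\sim\mathcal G}[F(y)]. \tag{4}$$

Let $F_j(y)$ be the expectation of $\prod_{i>j}W(V_i)$ when the remaining patches are run from $y_j=y$. Then $F_N=1$, and (4) gives $\mathbb E_{\mathcal G}F_{j-1}=\mathbb E_{\mathcal G}F_j$. Therefore
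$$\mathbb E_{\mathcal C}F_0\le e^k\,\mathbb E_{\mathcal G}F_0=e^k.$$
The lemma follows because $\ln g(V_j)\ge\mathbf 1[V_j>\theta]-2p$ and $b(V_j-T(V_j))=\beta\|y_j-y_{j-1}\|$. ∎

Next we show that a winning adversary must have a high score. In this lemma $d$ may be zero.

**Lemma 8.** *Let $x\sim\mathcal C$, where $\mathcal C$ has deficiency at most $k$. Let $(x,y)$ be independent of $\Delta$, with $\Pr[\|y-x\|>d]\le e^{-2\lambda}$. Then the scheme that releases $w=y+\Delta$ and uses Algorithm 3 is sound and has distortion $r$ on $\mathcal C$.*

*Moreover, let $\vartheta\ge0$, and suppose the game satisfies (W) or (T) with some $\Lambda\ge\vartheta/s+t/\varepsilon$. Then every adversary has*
$$\Pr[\mathrm{win}]\le\Pr[V>\vartheta]+5e^{-2\lambda}.$$

*Proof.* Any fixed candidate is flagged with probability at most $1-\Phi(t)\le e^{-2\lambda}$, so the scheme is sound.

By the hypothesis and Facts 1 and 2, each of the following five events fails with probability at most $e^{-2\lambda}$:
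$$\|y-x\|\le d,\qquad \|\Delta\|\le\varepsilon(\sqrt n+t),\qquad \|\Delta\|^2\ge\varepsilon^2(n-3\sqrt{n\lambda}),$$
$$\langle y-x,\Delta\rangle\ge-t\varepsilon\|y-x\|,\qquad \|x\|\le2\sigma\sqrt n.$$
For the last event we used $e^{k-n/2}\le e^{-2\lambda}$. The first two events imply $\|w-x\|\le r$, which proves the distortion bound.

Suppose now that all five events hold and $V\le\vartheta$. We show that the adversary loses.

*Weight game.* Suppose $\|z-x\|\le R$, so that $\|w-z\|\le R+r$. We have $\|w\|\le3\sigma\sqrt n$, $s\le\varepsilon^2/s$ and $a\le\varepsilon^2/\sigma^2$. Thus
$$\langle u,\Delta\rangle=sV+a\langle u,w\rangle\le\varepsilon^2\big(\vartheta/s+3\sqrt n/\sigma\big).$$
Since $z-x=\Delta+(y-x)-\|w-z\|u$ and $d\le r$,
$$\langle z-x,\Delta\rangle-t\varepsilon\|z-x\|\ \ge\ \varepsilon^2\Big[n-3\sqrt{n\lambda}-(R+r)\Big(\frac\vartheta s+\frac t\varepsilon+\frac{3\sqrt n}\sigma\Big)\Big].$$
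The right side is positive by (W), so $z$ is flagged.

*Text game.* Suppose $\sum_{i\in S}x_i\ge\kappa\sigma m$. By Cauchy–Schwarz, $\sum_{i\in S}y_i\ge\kappa\sigma m-d\sqrt m$. Since $\Delta-aw=(1-a)\Delta-ay$, the inequality $V\le\vartheta$ gives
$$\sum_{i\in S}\Delta_i\ \ge\ \frac{\varepsilon^2}{\sigma^2}\sum_{i\in S}y_i-\frac{\varepsilon^2\vartheta}s\sqrt m\ \ge\ \frac{\varepsilon^2\sqrt m}{\sigma}\Big(\kappa\sqrt m-\frac d\sigma-\frac{\sigma\vartheta}s\Big).$$
This exceeds $t\varepsilon\sqrt m$ by (T), so $S$ is flagged. ∎

*Proof of Theorem 1.* By Fact 1, $2p\le e^{-2\lambda}$. For any list of length $N'\le2k/\gamma$, we therefore have $k+2pN'\le K-2\lambda$. Since $\beta d=K$, Lemma 7 and Markov's inequality give
$$\Pr[\|y_{N'}-x\|>d]\le e^{-2\lambda}.$$
Also, $\theta/s+t/\varepsilon=\beta+t/s+t/\varepsilon\le\Lambda$. So Lemma 8 applies to every such list, with $\vartheta=\theta$.

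We prove $N\le2k/\gamma$ by induction on $N$, the case $N=0$ being trivial. By the inductive hypothesis, Lemma 8 applies to every proper prefix of the list. The $j$th patch is an exact rehearsal of the game between $\mathcal A_j$ and the scheme with the first $j-1$ patches. Hence $\Pr[V_j>\theta]\ge\gamma-5e^{-2\lambda}$ for each $j\le N$. Applying Jensen's inequality to Lemma 7, we get
$$N(\gamma-5e^{-2\lambda})\le k+e^{-2\lambda}N.$$
Since $6e^{-2\lambda}\le\gamma/2$, it follows that $N\le2k/\gamma$. Lemma 8 now gives soundness and distortion for the full list.

For the last assertion, keep appending any member of the class that wins with probability more than $\gamma$. By what we have just shown, this stops within $2k/\gamma$ steps. ∎

#### A.2.2 Proof of Proposition 4

Output $w+\tau G$, where $\tau^2=2r^2/\lambda$. Given $(x,\mathsf{sk},w)$, let $E$ be the set of undetected points in $B(x,2\tau\sqrt n)$. Write $P_y=\mathcal N(y,\tau^2I)$, and let $\chi$ be the indicator of $\|w-x\|\le r$. Admissibility and Fact 1 give
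$$\mathbb E[\chi P_x(E)]\ge1-\tfrac1{10}-e^{-n/2}\ge0.89.$$
The second moment of $dP_x/dP_w$ under $P_w$ is $e^{\|w-x\|^2/\tau^2}$. So when $\chi=1$, Cauchy–Schwarz gives $P_w(E)\ge e^{-\lambda/2}P_x(E)^2$. By Jensen's inequality, $\mathbb EP_w(E)\ge0.89^2e^{-\lambda/2}\ge\frac34e^{-\lambda/2}$. Finally, $2\tau\sqrt n\le3r\sqrt{n/\lambda}$. ∎

#### A.2.3 Proof of Theorem 5

*The distribution.* Let $R_1=R+(1+\eta)r$. Let $\Pi$ be a homogeneous Poisson process on $\mathbb R^n$ with one expected point per ball of radius $R_1$. Call $x$ *good* if both of the following hold.

1. The ball $B(x,R_1)$ contains exactly one point $z(x)$ of $\Pi$, and $\|z(x)-x\|\le R$.
2. The unit vectors from $x$ toward the points of $\Pi$ in the shell $B(x,R+2r)\setminus B(x,R_1)$ have pairwise inner products at most $\eta^2/2$.

For fixed $x$ these two events are independent. The first has probability $e^{-1}(R/R_1)^n\ge e^{1-k}$.

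If $\eta=1$, the shell is empty and the second event is certain. Otherwise the shell has at most $(1+r/R)^n\le e^k$ expected points, and their directions are independent and uniform. By Fact 3, the expected number of violating pairs is at most $\frac12e^{2k}e^{-n\eta^4/8}\le\frac12$.

Thus each $x$ is good with probability at least $e^{-k}$. By Fubini's theorem, we may fix a locally finite realization of $\Pi$ whose good set has $\mathcal G$-measure at least $e^{-k}$. Let $\mathcal C$ be $\mathcal G$ conditioned on this set.

*The attack.* Output a uniformly random point of $\Pi\cap B(w,R+r)$, or zero if there is none.

Suppose $x$ is good and $\|w-x\|\le r$. Then $z(x)$ is one of the candidates. Any other candidate $z$ lies in the shell, and the unit vector $u_z$ from $x$ toward $z$ satisfies
$$R+r\ge\langle z-w,u_z\rangle>R_1-\langle w-x,u_z\rangle.$$
Hence $\langle w-x,u_z\rangle>\eta r$. If there are $L\ge1$ other candidates, summing over them gives
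$$L^2\eta^2<\Big\|\sum_zu_z\Big\|^2\le L+L^2\eta^2/2,$$
so $L<2/\eta^2$. The attack therefore outputs $z(x)$ with probability at least $\eta^2/3$, and with certainty if $\eta=1$.

The point $z(x)$ does not depend on the key. By admissibility, with probability at least $9/10$ it is undetected and $\|w-x\|\le r$. Multiplying the two bounds proves the theorem. ∎

#### A.2.4 Proof of Theorem 6

**Part 1.** Let $v=\sqrt{2k}-3$, $R=r\sqrt n/v$ and $R_2^2=R^2+r^2+6Rr/\sqrt n$. Let $\Pi$ be a Poisson process with $1/10$ expected points per ball of radius $R_2$. Let $A$ be the set of $x$ for which $B(x,R)$ contains exactly one point $z(x)$ of $\Pi$. For every $x$,
$$\Pr[x\in A]=q:=\mu e^{-\mu},\qquad\text{where }\mu=(R/R_2)^n/10.$$
The attack outputs a point of $\Pi$ nearest to $w$.

Draw $x\sim\mathcal G$ and $w$ independently of $\Pi$. Since $q$ does not depend on $x$, conditioning on $x\in A$ does not change the law of $(x,w)$. Under this conditioning, $z(x)$ is uniform in $B(x,R)$, and $\Pi$ remains Poisson outside that ball. Consider three bad events.

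- $\|w-x\|>r$. This has probability at most $0.05$.
- $\|w-x\|\le r$ but $\|w-z(x)\|>R_2$. This requires $\langle w-x,x-z(x)\rangle>3Rr/\sqrt n$, so by Fact 3 it has probability at most $e^{-9/2}<0.02$.
- Another point of $\Pi$ lies in $B(w,R_2)$. This has probability at most $0.1$.

If none of them occurs, the attack outputs $z(x)$.

Let $P(\Pi)$ be the probability, given $\Pi$, that $x\in A$ and the attack outputs $z(x)$. We have shown that $\mathbb EP\ge0.8q$, while $\mathbb E\,\mathcal G(A)=q$. Fix a realization with $P-0.6\,\mathcal G(A)\ge0.2q$. Since $P\le\mathcal G(A)$, this realization has $\mathcal G(A)\ge q/2$.

Let $\mathcal C$ be $\mathcal G$ conditioned on $A$. Its deficiency is at most
$$\ln\frac2q\le\ln20+0.1+\frac n2\ln\frac{R_2^2}{R^2}\le3.1+\frac{v^2}2+3v\le\frac{(v+3)^2}2=k.$$
Under $\mathcal C$, the attack outputs $z(x)$ with probability at least $0.6$. Any detector with soundness error at most $1/20$ flags $z(x)$ with probability at most $0.05$.

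**Part 2.** Let $\ell=\lfloor k\rfloor$ and $x\sim\mathcal G$. For $j\le\ell$, independently draw $\xi_j\sim\mathcal N(0,I)$ and an angle $e_j$ with density $(1+\cos e)/(2\pi)$. The adversary's advice consists of the vectors $\xi_j$ and the angles
$$\phi_j=\langle\xi_j,x\rangle/r+e_j\pmod{2\pi}.$$
Given the advice, the density of $x$ relative to $\mathcal G$ is
$$Z^{-1}\prod_j\big(1+\cos(\phi_j-\langle\xi_j,x\rangle/r)\big).$$
Here $Z$ is the density of $(\phi_j)$ given $(\xi_j)$, relative to the uniform distribution, so $\Pr[Z<1/10]\le1/10$. When $Z\ge1/10$, the deficiency is at most $\ell\ln2+\ln10\le k$.

The adversary computes $\psi_j=\langle\xi_j,w\rangle/r-\phi_j$ and $H=\sum_j\cos\psi_j$. If $H<\ell/4$, it outputs zero. Otherwise it outputs
$$z=w-\frac rH\sum_j\sin(\psi_j)\,\xi_j+\sqrt{\tau^2-h^2}\;G,\qquad\text{where }h^2=\frac{r^2}{H^2}\sum_j\sin^2\psi_j.$$
Here $\tau=C_1r/\sqrt\ell$ for a large absolute constant $C_1$. Note that $h\le4\tau/C_1$.

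Fix $(x,\mathsf{sk},w)$ with $w-x=\rho ru$, where $0\le\rho\le1$ and $\|u\|=1$. Let $g_j=\langle\xi_j,u\rangle$, so that $\psi_j=\rho g_j-e_j$ modulo $2\pi$. Then
$$\mathbb E\cos\psi_j=\tfrac12e^{-\rho^2/2}>0.3,\qquad \mathbb E[g_j\sin\psi_j]=\rho\,\mathbb E\cos\psi_j,$$
where the second identity is Gaussian integration by parts. Thus $M=\sum_j(\rho\cos\psi_j-g_j\sin\psi_j)$ is a sum of independent mean-zero terms, each with second moment at most $2$. For large $k$, Chebyshev's inequality shows that $H\ge\ell/4$ and $|M|\le15\sqrt\ell$, except with probability $0.02$.

Condition on values of $(g_j,e_j)_{j\le\ell}$ for which both bounds hold. The components of the $\xi_j$ orthogonal to $u$ are still independent standard Gaussians. So the projection of $z-x$ onto $u^\perp$ is exactly $\mathcal N(0,\tau^2I)$. Independently, its component along $u$ is $\mathcal N(rM/H,\tau^2-h^2)$, where $|rM/H|\le60\tau/C_1$. For large $C_1$, the conditional law of $z$ is therefore within total variation distance $0.01$ of $\mathcal N(x,\tau^2I)$.

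A sample from $\mathcal N(x,\tau^2I)$ is undetected and within $2\tau\sqrt n$ of $x$ with probability at least $0.94$. So the attack wins at this radius with probability at least $0.94-0.05-0.02-0.01=0.86$. Hence some advice with $Z\ge1/10$ has conditional success probability at least $1/2$. Fix this advice, and let $\mathcal C$ be the conditional law of $x$. The key is still independent of $x$, so the conditional experiment is the weight game for $\mathcal C$. ∎

#### A.2.5 Proof of Theorem 2

*The patched scheme.* Apply Theorem 1 to the class of all adversaries, with $\gamma=e^{-\lambda}$, $d=r/2$ and $\varepsilon=r/(2(\sqrt n+t))$. Then
$$\Lambda+3\sqrt n/\sigma=O\big((k+\sqrt{n\lambda})/r+\sqrt n/\sigma\big).$$
For small $c_0$, this is at most $n/(8r)$, and also $n-3\sqrt{n\lambda}\ge n/2$. So (W) holds with $R=n/(4(\Lambda+3\sqrt n/\sigma))$, which has the claimed order.

In the asymptotic regime, fix $\eta\in(0,1)$ and instead take $d=(1-\eta)r$ and $\varepsilon=\eta r/(\sqrt n+t)$. Then
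$$\Lambda+3\sqrt n/\sigma=(1+o(1))\frac{k}{(1-\eta)r},$$
so (W) holds with $R=(1-\eta-o(1))nr/k$. Now let $\eta\to0$.

*The unpatched scheme.* Take $d=0$, $y=x$ and $\varepsilon=r/(\sqrt n+t)$. Under $\mathcal G$, the score of any adversary is standard normal, as shown in the proof of Lemma 7. So under any distribution of deficiency at most $k$, the score exceeds $\vartheta=\sqrt{2k+4\lambda}$ with probability at most $e^{-2\lambda}$. By Lemma 8, the scheme is $r$-secure for all such distributions whenever (W) or (T) holds with
$$\Lambda=\frac{\sqrt{2k+4\lambda}}s+\frac t\varepsilon=O\Big(\frac{\sqrt{n(k+\lambda)}}r\Big). \tag{5}$$
Solving (W) as before gives the claimed order. In the asymptotic regime $s/\varepsilon\to1$, and $\Lambda+3\sqrt n/\sigma=(1+o(1))\sqrt{2kn}/r$. This gives $R=(1-o(1))r\sqrt{n/(2k)}$.

*Optimality.* By soundness and Fact 1, outputting zero breaks every scheme at radius $2\sigma\sqrt n$. Together with Proposition 4, this shows that
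$$R_{\mathsf{obl}}\le R_{\mathsf{aware}}\le\min\big\{3r\sqrt{n/\lambda},\ 2\sigma\sqrt n\big\}.$$
This settles $R_{\mathsf{aware}}$ for $k\le\sqrt{n\lambda}$. For larger $k$, use Theorem 5 with $\eta=1$, or with an arbitrarily small fixed $\eta$ in the asymptotic regime.

The same display settles $R_{\mathsf{obl}}$ for $k\le\lambda$. For larger $k$, including the asymptotic regime, use part 1 of Theorem 6. It applies because a scheme that is secure for all distributions of deficiency at most $k$ is admissible on $\mathcal G$. ∎

#### A.2.6 Proof of Theorem 3

*The schemes.* For the unpatched scheme, substitute (5) and $d=0$ into (T).

For the patched scheme, take $d=\min\{r/2,\sigma\sqrt K\}$ and $\varepsilon=(r-d)/(\sqrt n+t)\ge r/(4\sqrt n)$. Then
$$d/\sigma+\sigma\Lambda\le2\sqrt K+2\sigma K/r+20\sigma\sqrt{n\lambda}/r.$$
By (1), the square of the right side is $O(m_{\mathsf{aware}})$. So (T) holds when $m\ge Cm_{\mathsf{aware}}$, and Theorem 1 applies.

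*Knowing a good text.* Let $\Gamma=-\ln(1-\Phi(\kappa))$. If $k\ge\Gamma m$, condition $\mathcal G$ on the event that $x_i\ge\kappa\sigma$ for all $i\le m$. The result has deficiency at most $k$, and the fixed set $\{1,\dots,m\}$ defeats every sound scheme. From now on, assume $k<\Gamma m$.

*From weights to text.* Choose an integer $L=L(\kappa)$ such that the expected maximum of $L$ independent standard normals is at least $\kappa+1+\sqrt{2\Gamma+4}$. Put $D=Lm$, which is at most $n$ when $c\le1/L$. Let $J$ be an ordered list of $D$ distinct tokens, divided into $m$ consecutive blocks of size $L$. For $z\in\mathbb R^J$, let $S(z)$ contain the token with the largest entry in each block, with ties broken by position.

The sum of the block maxima of $x_J$ is a $\sqrt m$-Lipschitz function of $x$. By Fact 1, under any distribution of deficiency at most $k$, this sum is at least $(\kappa+1)\sigma m$ except with probability $e^{k-(\Gamma+2)m}\le e^{-2\lambda}$. When it is this large and $\|z-x_J\|\le\sigma\sqrt m/2$, we have
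$$\sum_{i\in S(z)}x_i\ \ge\ \sum_{i\in S(x_J)}x_i-2\sqrt m\,\|z-x_J\|\ \ge\ \kappa\sigma m. \tag{6}$$

A text scheme now induces a weight scheme on $\mathbb R^D$. Its key consists of the original key, the list $J$, and independent $\mathcal N(0,\sigma^2)$ values for the coordinates outside $J$. Its embedder places the input on $J$, fills in the other coordinates, runs the original embedder, and returns $w_J$. Its detector runs the text detector on $S(z)$. The induced scheme inherits soundness.

Suppose an adversary beats the induced scheme on a distribution $\mathcal C'$ of deficiency at most $k$, at radius $\sigma\sqrt m/2$, with probability at least $\frac34e^{-\lambda/2}$. Fix a value of $J$ for which it does at least this well, and extend $\mathcal C'$ by independent Gaussians outside $J$. The extension has deficiency at most $k$. By (6), outputting $S(z)$ wins the text game on it with probability at least $\frac34e^{-\lambda/2}-e^{-2\lambda}>e^{-\lambda}$.

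It remains to bound the induced distortion. If $J$ is fixed, it is at most that of the text scheme on the extended distribution. If $J$ is uniformly random and the input is Gaussian, then the completed vector $x$ has law $\mathcal G$, and $(x,w)$ is independent of $J$. Given $(x,w)$, the mean of $\|(w-x)_J\|^2$ is then $(D/n)\|w-x\|^2$. So if the text scheme has distortion $r$ on $\mathcal G$, Markov's inequality bounds the induced distortion by $10r\sqrt{D/n}$, except with probability $e^{-\lambda}+1/100\le1/20$.

*The three attacks.* We apply Section 6 in dimension $D$.

- With random $J$, Proposition 4 has radius $30rD/\sqrt{n\lambda}$. So no scheme is secure for $\mathcal G$ if $m\le\sigma^2n\lambda/(60Lr)^2$.
- With fixed $J$ and $k\ge\lambda$, Theorem 5 with $\eta=1$ has radius at most $4Dr/k$. Its distribution does not depend on the scheme. So some distribution has no secure scheme if $m\le\sigma^2k^2/(8Lr)^2$.
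- With random $J$ and $k\ge\lambda$, part 1 of Theorem 6 has radius at most $10rD/\sqrt{nk}$. So no oblivious scheme is secure if $m\le\sigma^2nk/(20Lr)^2$.

If $m\le cm_{\mathsf{aware}}$, then $m$ is at most $3c$ times the largest of $k$, $\sigma^2n\lambda/r^2$ and $\sigma^2k^2/r^2$. For small $c$, the first case contradicts $k<\Gamma m$, and the second is covered by the first attack. In the third case $k\ge\sqrt{n\lambda}\ge\lambda$, so the second attack applies.

If $m\le cm_{\mathsf{obl}}$, use the first attack when $k\le\lambda$ and the third attack otherwise. ∎
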